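\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{dfntn}[thrm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Mk}{\mathcal{M}_k}
\newcommand{\PO}{\mathrm{P}_\Omega}
\newcommand{\PM}{\mathrm{P}_{\Mk}}
\newcommand{\PT}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nS}[1]{\|#1\|_2}
\newcommand{\nA}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Convergence of unregularized Riemannian conjugate gradients\\ for matrix completion at constant oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

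\begin{document}
\maketitle

\begin{abstract}
Vandereycken's method LRGeomCG completes a matrix by running non-linear conjugate gradients on the manifold of fixed-rank matrices. Its original convergence theorem needs a regularized cost function and gives no rate. We analyze the method on the unregularized cost, for $n\times n$ matrices of rank $k$ with uniformly random singular vectors, observed with Gaussian noise. We prove that $O(n(k+\log n))$ entries suffice for the iterates to converge linearly to a strict local minimizer, without any backtracking. The error of the limit is of the order of the noise, and recovery is exact when there is none. This sample size has the optimal order, and for $k\ge\log n$ it is a constant multiple of the number of degrees of freedom. One truncated SVD suffices as initial guess for a well-conditioned matrix. In general, we precede it by a number of soft-thresholding steps that is logarithmic in the condition number, all on the same sample.
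\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ have rank $k$, and suppose that a noisy copy $B=A+\nu\Xi$ is observed on a set $\Omega$ of positions. Let $\PO$ set all entries outside $\Omega$ to zero. A natural way to estimate $A$ is to solve
\begin{equation}\label{eq:optim}
\begin{array}{ll}
\text{minimize} & f(X):=\tfrac12\nF{\PO(X-B)}^2,\\
\text{subject to} & X\in\Mk:=\{X\in\R^{n\times n}:\operatorname{rank}(X)=k\}.
\end{array}
\end{equation}
Vandereycken \cite{V} proposed a Riemannian conjugate gradient (CG) method for this problem, called LRGeomCG.

Since $\Mk$ is not closed and $f$ is not coercive, the iterates could lose rank or diverge. The main convergence result \cite[Proposition~4.2]{V} prevents this by adding a multiple of $\nF{X^\dagger}^2+\nF{X}^2$ to $f$. It states that the gradient of the modified function tends to zero, with no rate and no bound on the distance to $A$. The experiments in \cite[Section~5]{V} suggest much more. For random matrices and a fixed oversampling factor
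\[
\mathrm{OS}=|\Omega|/(k(2n-k)),
\]
the method applied to $f$ itself converges linearly, reaches the noise level and never backtracks, and its iteration count levels off as $n$ grows. Removing the modifications needed in the proof is left open in \cite[Section~6]{V}. We prove the observed behavior for a sufficiently large constant oversampling factor and a spectral initial guess.

\subsection{The method and the main result}

Let $\PT_X$ be the orthogonal projection onto the tangent space $T_X\Mk$, which also serves as vector transport. Let $\PM$ denote best rank-$k$ approximation, and let $R_X(\eta)=\PM(X+\eta)$ be the retraction. The method is listed as Algorithm~\ref{alg}. It differs from \cite{V} only by the second entry of the maximum in step~4: besides the angle test, we ask for the sufficient descent that is customary for the Polak--Ribi\`ere rule PR+ \cite{GN}.

\begin{algorithm}[ht]
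\caption{LRGeomCG for \eqref{eq:optim}, started from $X_1\in\Mk$}\label{alg}
\begin{algorithmic}[1]
\FOR{$i=1,2,\ldots$}
\STATE Set $\xi_i:=\PT_{X_i}\PO(X_i-B)$, and stop if $\xi_i=0$.
\STATE Set $\eta_1:=-\xi_1$. For $i>1$, set $\eta_i:=-\xi_i+\beta_i\PT_{X_i}\eta_{i-1}$, where\\
\quad $\beta_i:=\max\{0,\ \ip{\xi_i-\PT_{X_i}\xi_{i-1}}{\xi_i}/\nF{\xi_{i-1}}^2\}$.
\STATE If $-\ip{\xi_i}{\eta_i}\le0.1\,\nF{\xi_i}\max\{\nF{\eta_i},\nF{\xi_i}\}$, reset $\eta_i:=-\xi_i$.
\STATE Set $t_i:=\arg\min_t f(X_i+t\eta_i)$.
\STATE Set $X_{i+1}:=R_{X_i}(2^{-m}t_i\eta_i)$, with the least integer $m\ge0$ for which\\
\quad $f(X_i)-f(X_{i+1})\ge-10^{-4}\,2^{-m}t_i\ip{\xi_i}{\eta_i}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the random orthogonal model of \cite{CR}. Thus $A=U\Sigma V^T$, where $\Sigma$ is a fixed diagonal matrix with entries $\sigma_1\ge\dots\ge\sigma_k>0$, and $U,V$ are uniformly distributed $n\times k$ matrices with orthonormal columns. The entries of $\Xi$ are independent standard Gaussians, and $\nu\ge0$. Each position belongs to $\Omega$ independently with probability $p$. The objects $U,V,\Xi,\Omega$ are independent.

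Let $\mathcal S_\lambda$ replace each singular value $\sigma$ of a matrix by $(\sigma-\lambda)_+$. Fix $\lambda_0>0$ and an integer $J\ge0$, and put $\lambda_j=2^{-j}\lambda_0$. The initial guess is computed from $Y_0=0$ by
\begin{equation}\label{eq:init}
Y_{j+1}=\mathcal S_{\lambda_{j+1}}\big(Y_j+p^{-1}\PO(B-Y_j)\big)\quad(0\le j<J),\qquad
X_1=\PM\big(Y_J+p^{-1}\PO(B-Y_J)\big).
\end{equation}

\begin{thrm}\label{thm}
There is an absolute constant $C$ with the following property. Let $\gamma\ge1$, $0<\rho<1$ and $K=C\gamma^{10}\rho^{-20}$. Assume that
\[
p\ge K\,\frac{k+\log n}{n},\qquad \lambda_0\ge\sigma_1,\qquad K\nu\sqrt{n/p}\le\lambda_J\le\gamma\sigma_k .
\]
Then, with probability at least $1-(J+1)n^{-10}$, the function $f$ has a strict local minimizer $X_*$ on $\Mk$ with
\[
\nS{X_*-A}\le C\gamma\rho^{-2}\,\nu\sqrt{n/p},
\]
and Algorithm~\ref{alg}, started from \eqref{eq:init}, is well defined, always takes $m=0$, and satisfies
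\[
\nS{X_i-X_*}\le\rho^i\sigma_k\qquad\text{for all }i.
\]
If the algorithm stops, it does so at $X_*$.
\end{thrm}

Two choices of parameters are of interest. For $J=0$, the initial guess is the usual spectral estimate $\PM(p^{-1}\PO B)$, and we may take for $\gamma$ the condition number $\kappa=\sigma_1/\sigma_k$. For $J=\lceil\log_2(\lambda_0/\sigma_k)\rceil$ we may take $\gamma=1$, so the sample size does not depend on $\kappa$. Corollary~\ref{cor} specializes the theorem to Gaussian test matrices as used in \cite{V}.

No method can recover $A$ from a sample of smaller order, even when $\nu=0$. Indeed, a row with fewer than $k$ observed entries is not determined. This forces $|\Omega|\ge nk$, and order $n\log n$ random entries are needed just to meet every row.

\subsection{Relation to existing convergence results}

For arbitrary data, Schneider and Uschmajew \cite{SU} prove convergence of projected line-search methods without regularization. They assume that an accumulation point exists, and conclude that it is critical if it has rank $k$. A loss of rank can indeed produce non-stationary limits \cite{LKB}.

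Recovery guarantees for Riemannian gradient descent and a restarted CG method were proved by Wei, Cai, Chan and Leung \cite{WCCL}. For bounded $\kappa$ and incoherence parameters, they need $O(n^{3/2}k\log^{3/2}n)$ entries with the spectral initial guess, or $O(nk^2\log^2n)$ entries with resampling and trimming. Cai, Lu and You \cite{CLY} obtain $O(\mu nk\log n\log(n\kappa))$ for Riemannian gradient descent, where $\mu$ is the incoherence. Their multiscale initialization uses independent subsamples and runs until the Frobenius error is $O(\sqrt p\,\sigma_k)$. They also obtain $O(\mu nk\log n\log(2\mu k\kappa))$ for a Gauss--Newton method. The bound $O(\mu nk\log n)$ is attained by a spectral continuation method of Hariri \cite{H2}, and by nuclear norm minimization \cite{H1,Yan}. These results concern noiseless data. With noise, errors of the optimal order are obtained in \cite{CCFMY} from $O(\kappa^4\mu^2nk^2\log^3n)$ entries.

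The bound $\mu nk\log n$ holds for every incoherent matrix, and it is optimal over that class. In our model $\mu k$ is of order $k+\log n$, so Theorem~\ref{thm} improves on it by a factor $\log n$. This is the factor that separates it from constant oversampling. For random singular vectors, the algorithm of \cite{KLLST} uses $nk^{1+o(1)}$ entries up to logarithms, and $O(k+\log n)$ entries per column are known to determine a generic matrix \cite{PBN}.

Several of our ingredients are borrowed. Soft thresholding with a decreasing threshold goes back to \cite{MGC}. Its role here is that of the multiscale schemes in \cite{CLY,H2}, and \cite{H2} also combines a continuous spectral cutoff with expansions in a single sampling mask. One step of Proposition~\ref{prop:sampling} is a leave-one-out argument as in \cite{MWCC,DC}, and another splits vectors into heavy and light parts as in \cite{FKS,KMO}. Our contribution to the technique consists of a Gaussian decoupling of the iterates from $\Omega$, and of a data-dependent norm in which the analysis of CG becomes deterministic.

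\subsection{Outline of the paper}

Section~\ref{sec:sampling} proves sampling estimates for low-rank matrices that depend on $\Omega$. Section~\ref{sec:norm} applies them to \eqref{eq:init} and constructs the norm. Theorem~\ref{thm} is proved in Section~\ref{sec:conv}, and Section~\ref{sec:concl} discusses its limits. Some moment computations are deferred to Appendix~\ref{app}.

\section{Sampling estimates for dependent low-rank matrices}\label{sec:sampling}

The letters $C,c$ and the $O(\cdot)$ notation stand for absolute constants. Let $\alpha$ be a sufficiently large absolute multiple of $\gamma\rho^{-2}$, and put
\[
d=np,\qquad \ell=2k+\lceil40\log n\rceil,\qquad \zeta=\nu\sqrt{n/p}.
\]
We choose the constant in Theorem~\ref{thm} last, so that $K\ge40\alpha^{10}$. Then
\begin{equation}\label{eq:standing}
n\ge d\ge\alpha^{10}\ell,\qquad \alpha^2\zeta\le\lambda_J\le\gamma\sigma_k.
\end{equation}
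We freely use Gaussian concentration, Bernstein's inequality, and the standard bounds for nets and for singular values of Gaussian matrices; see \cite{Ver}.

\subsection{Moment bounds}

Let $W$ have entries $p^{-1}-1$ on $\Omega$ and $-1$ elsewhere. With $\circ$ the entrywise product, we have $p^{-1}\PO Z=Z+W\circ Z$. Let $c_\tau$ denote entrywise clipping to $[-\tau,\tau]$. The following lemma is proved in Appendix~\ref{app}.

\begin{lmm}\label{lem:moments}
The following bounds hold for the $L^{2\ell}$ norms of the random variables on the left.
\begin{enumerate}
\item[(i)] $\nS{\PO\Xi}\le C\sqrt d$ and $\nS W\le Cn/\sqrt d$.
\item[(ii)] $\nS{W\circ(\Gamma_1\Gamma_2^T)}\le C/\alpha$, where $\Gamma_1,\Gamma_2\in\R^{n\times2k}$ have independent $N(0,1/n)$ entries and are independent of $\Omega$.
\item[(iii)] $\sup|\ip{W}{c_\tau(Z_1)\circ c_\tau(Z_2)}|\le C/\alpha$, where $\tau=\alpha^4/n$ and the supremum is over all $Z_1,Z_2$ of rank at most $2k$ and Frobenius norm at most one.
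\end{enumerate}
\end{lmm}

\subsection{Symmetric form and fields}

From here to the end of the proof of Theorem~\ref{thm}, we identify every $n\times n$ matrix $Z$, including $W$, with its dilation $\left[\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right]$. We view $\Omega$ as a bipartite graph on the vertices $1,\dots,2n$. Dilation preserves spectral norms and doubles $f$ and all inner products, so it does not affect Algorithm~\ref{alg}. If $\Pi$ is the orthogonal projector onto the range of $X\in\Mk$, then
\[
\PT_XZ=Z-(I-\Pi)Z(I-\Pi).
\]
The map $\PM$ keeps the $2k$ eigenvalues of largest modulus, and $\mathcal S_\lambda$ applies $y\mapsto y-c_\lambda(y)$ to the eigenvalues. We write $\bU=\operatorname{diag}(U,V)$, $P=\bU\bU^T$ and $Q=I-P$.

Let $\Theta\in\R^{2n\times k}$ have independent $N(0,1/n)$ entries. We realize $U,V$ as the polar factors $\Theta_a((\Theta_a^T\Theta_a)^{1/2})^\dagger$ of its two halves $\Theta_1,\Theta_2$. Put $\Lambda=\Xi/(\alpha\sqrt n)$ and $\theta=(\Theta,\Lambda)$. The rescaled noise is
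\[
E:=p^{-1}\nu\,\PO\Xi=\alpha\zeta E_0,\qquad\text{where }E_0:=p^{-1/2}\PO\Lambda .
\]
A diagonal sign matrix $S$ acts by $S\theta=(S\Theta,S\Lambda S)$, which preserves the law of $\theta$. For a vertex $v$, we obtain $\theta^v$ by setting row $v$ of $\Theta$, and row and column $v$ of $\Lambda$, to zero. We obtain $\Omega^v$ by deleting the edges at $v$.

\begin{dfntn}
A \emph{field} is a Borel map $(\Omega,\theta)\mapsto F\in\R^{2n\times2k}$ such that, for all $S$ and $v$,
\[
F(\Omega,S\theta)=SF(\Omega,\theta),\qquad F(\Omega,\theta^v)=F(\Omega^v,\theta^v).
\]
A \emph{square field} $M\in\R^{2n\times2n}$ is defined in the same way, with $M(\Omega,S\theta)=SM(\Omega,\theta)S$.
\end{dfntn}

For example, $\bU$ is a field, and $A$ and $E_0$ are square fields. For fields $F,G$ and a square field $M$, the product $MF$ is a field and $FG^T$ is a square field. Square fields are closed under sums, products, pseudo-inverses and, if symmetric, continuous spectral functions. They are also closed under $M\mapsto W\circ M$. Indeed, flipping the sign at $v$ fixes $\theta^v$, so the off-diagonal entries in row and column $v$ of $M(\Omega,\theta^v)$ vanish. In particular, the $Y_j$ are square fields.

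Let $\cE_0$ be the set of pairs $(\Omega,\theta)$ with the following properties: the quantities in Lemma~\ref{lem:moments}(i) and (iii) are at most $e$ times the stated bounds; all degrees of $\Omega$ are at most $2d$; all rows of $\Theta$ have norm at most $\sqrt p/\alpha$; and $\nS{\Theta_a^T\Theta_a-I}\le1/4$ for $a=1,2$. By Markov's inequality, standard tail bounds and \eqref{eq:standing}, its probability is at least $1-e^{-\ell}$.

A \emph{good set} is a Borel subset $\cE\subset\cE_0$ that is invariant under all $S$. Its enlargement $\cE^+$ consists of $(\Omega,\theta)$ and all $(\Omega,\theta^v)$, for $(\Omega,\theta)\in\cE$. We only compare points $(\Omega,\theta)$ and $(\Omega,\theta')$ with the same $\Omega$. A prime denotes evaluation at the second point, and their distance is
\[
\Delta=\big(\nF{\Theta-\Theta'}^2+\nF{\PO(\Lambda-\Lambda')}^2\big)^{1/2}.
\]
On $\cE_0$ we have $\nS{\PO\Lambda}\le C\sqrt p/\alpha$. Hence $\nS{E_0}\le1$ on $\cE_0^+$, and
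\begin{equation}\label{eq:close}
\Delta\le C\sqrt p/\alpha\qquad\text{for }\theta'=\theta^v .
\end{equation}

Given a good set, let $[F]$ be the supremum of $\nS F$ on $\cE^+$, plus the least constant $a$ such that $\nF{F-F'}\le a\Delta$ on $\cE^+$. We use the same notation for square fields. This quantity is submultiplicative, and it does not increase when $\cE$ shrinks. Since $\nS{\Theta_a^T\Theta_a-I}\le1/2$ on $\cE_0^+$, the binomial series for the inverse square root gives $[\bU],[P],[Q]\le C$.

\subsection{Decoupling}

The next proposition shows that $W$ acts on fields as if they were independent of $\Omega$. We use two classical results. Kirszbraun's theorem \cite{Kir} extends a Lipschitz map from a subset of a Euclidean space into another Euclidean space to the whole space, with the same constant. The Maurey--Pisier inequality \cite[Theorem~2.2]{Pis} states that
\begin{equation}\label{eq:MP}
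\Ex\,\Psi\big(\Phi(\theta)-\Ex\Phi(\theta)\big)\le\Ex\,\Psi\big(\tfrac\pi2\,\mathrm D\Phi(\theta)[\tilde\theta]\big).
\end{equation}
Here $\theta,\tilde\theta$ are independent copies of a centered Gaussian vector, $\Phi$ is an integrable, locally Lipschitz map into a finite-dimensional space, and $\Psi$ is convex.

\begin{prpstn}\label{prop:sampling}
There is an absolute constant $C_0\ge1$ such that the following holds with $\delta=C_0/\alpha$. Let $\cE$ be a good set, and let $F,G$ be fields with $[F],[G]\le1$. There is a good set $\cE_1\subset\cE$ with $\mathbb P(\cE\setminus\cE_1)\le e^{-\ell}$ such that, for all $(\Omega,\theta),(\Omega,\theta')\in\cE_1^+$ and all $x,y\in\R^{2n\times2k}$ with $\nF x,\nF y\le1$,
\begin{enumerate}
\item[(a)] $\nS{W\circ(FG^T)}\le\delta$,
\item[(b)] $|\ip{W\circ(xF^T)}{yG^T}|\le\delta$,
\item[(c)] $|\ip{W\circ(F'x^T)}{yG^T}|\le\delta$,
\item[(d)] $\nF{(E_0-E_0')F}\le C_0\Delta$.
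\end{enumerate}
\end{prpstn}

\begin{proof}
\emph{Step 1: comparison with Gaussian matrices.}
Fix $\Omega$. Then $\Delta$ is a Euclidean distance on the variables $(\Theta,\PO\Lambda)$, whose covariance is at most $I/n$. By Kirszbraun's theorem, the restriction of $F(\Omega,\cdot)$ to the section of $\cE^+$ has a global $1$-Lipschitz extension $\widehat F$ (take zero if the section is empty). Let $\widetilde F(\theta)$ be the average of $S\widehat F(S\theta)$ over all $S$. This is again a $1$-Lipschitz extension, and $\widetilde F(S\theta)=S\widetilde F(\theta)$. Define $\widetilde G$ likewise. By sign symmetry, $\widetilde F$ and $\widetilde G$ have mean zero, and $\Ex_\theta\widetilde F\widetilde G^T$ is diagonal. So $W\circ(\widetilde F\widetilde G^T)$ has mean zero too.

Let $\Gamma,\widetilde\Gamma\in\R^{2n\times2k}$ have fresh independent $N(0,1/n)$ entries. Given $\theta$, the matrix $\mathrm D\widetilde F(\theta)[\tilde\theta]$ is a centered Gaussian with covariance at most $I/n$. By Jensen's inequality, replacing it by $\Gamma$ can only increase the mean of a convex function. Thus \eqref{eq:MP} gives
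\begin{equation}\label{eq:convex}
\Ex_\theta\Psi(\widetilde F)\le\Ex\,\Psi(\tfrac\pi2\Gamma)\qquad\text{for all convex }\Psi,
\end{equation}
and the same holds for $\widetilde G$.

\emph{Step 2: few large coordinates, and (d).}
Let $w_{uv}=1+p^{-1}$ on the edges of $\Omega$, and $w_{uv}=1$ for all other pairs. Then $|W_{uv}|\le w_{uv}\le W_{uv}+2$, $w_{uv}\le2/p$, and $\sum_uw_{uv}\le4n$ on $\cE_0$. For $z\in\R^{2n}$, put $|z|_v^2=\sum_uw_{uv}z_u^2$. We claim that, after removing a small part of $\cE$,
\begin{equation}\label{eq:spread}
|Fa|_v\le C,\qquad |Fa-c_{\alpha/\sqrt n}(Fa)|_v\le C/\alpha
\end{equation}
for all vertices $v$ and unit vectors $a\in\R^{2k}$, and likewise for $G$.

Both left-hand sides are convex, $\sqrt{2/p}$-Lipschitz functions of $z=Fa$. If $z$ has independent $N(0,\pi^2/n)$ entries, their means are at most $C$ and $C/\alpha$; for the second, use $(|z_u|-\tau)_+\le z_u^2/\tau$. By Gaussian concentration, their $L^{10\ell}$ norms exceed the means by at most $C\sqrt{\ell/d}\le C/\alpha$. Take a $1/2$-net of the unit sphere with at most $5^{2k}$ points. By \eqref{eq:convex} and Markov's inequality, \eqref{eq:spread} holds whenever $a$ is twice a net point, except on a part of $\cE$ of probability at most $8n5^{2k}e^{-10\ell}$. The convex hull of these points contains the unit sphere, which proves the claim.

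By \eqref{eq:close}, the bounds \eqref{eq:spread} then also hold at every $\theta^u$, with a larger constant. The first of them says that the rows of $F$ indexed by the neighbors of $v$ form a matrix of norm at most $C\sqrt p$. Applying this to each row of $(E_0-E_0')F$ gives (d).

\emph{Step 3: proof of (a).}
Apply \eqref{eq:MP} with $\Phi=W\circ(\widetilde F\widetilde G^T)$ and $\Psi=\nS{\cdot}^{2\ell}$. The product rule gives two terms. In each, replace the differentiated factor by a Gaussian matrix as in Step~1, and then apply \eqref{eq:convex} to the other factor. For every fixed $\Omega$, we obtain
\[
\Ex_\theta\nS{W\circ(\widetilde F\widetilde G^T)}^{2\ell}\le C^{2\ell}\,\Ex_{\Gamma,\widetilde\Gamma}\nS{W\circ(\Gamma\widetilde\Gamma^T)}^{2\ell}.
\]
Average over $\Omega$ and apply Lemma~\ref{lem:moments}(ii) to the two off-diagonal blocks. This shows that $\nS{W\circ(FG^T)}\le C/\alpha$ on $\cE$, except with probability $e^{-2\ell}$. To pass to $\theta'=\theta^u$, write
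\begin{equation}\label{eq:product}
FG^T-F'G'^T=(F-F')G^T+F'(G-G')^T .
\end{equation}
Using \eqref{eq:spread} on the rows of the first term and the columns of the second gives $\nF{W\circ(FG^T-F'G'^T)}\le C\Delta/\sqrt p\le C/\alpha$.

\emph{Step 4: proof of (b).}
Let $D_v$ be the diagonal matrix formed from row $v$ of $W$. The inner product in (b) equals $\sum_vx_v^TF^TD_vGy_v$, where $x_v,y_v$ are the rows of $x,y$. So it suffices to show that $\nS{F^TD_vG}\le C/\alpha$ for all $v$.

First evaluate $F$ and $G$ at $(\Omega,\theta^v)$. By the definition of a field, these values are independent of the edges at $v$. Conditionally on them, and for fixed unit vectors $a,b$, the sum
\[
\sum_uW_{vu}\,c_{\alpha/\sqrt n}((Fa)_u)\,c_{\alpha/\sqrt n}((Gb)_u)
\]
has independent centered terms bounded by $\alpha^2/d$, and its variance is at most $\alpha^4/d$. By Bernstein's inequality, its modulus is at most $C\alpha^2\sqrt{\ell/d}\le C/\alpha$, except with probability $2e^{-10\ell}$. A union bound over $v$ and over $a,b$ in a $1/4$-net costs $4n9^{4k}e^{-10\ell}$. By \eqref{eq:spread} and Cauchy--Schwarz, removing the clipping changes the sum by at most $C/\alpha$. Hence $\nS{F^TD_vG}\le C/\alpha$ at $\theta^v$. By \eqref{eq:close} and \eqref{eq:spread}, moving to $\theta$ or to any $\theta^u$ changes this matrix by at most $C\Delta/\sqrt p\le C/\alpha$.

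Let $\cE_1$ consist of the points of $\cE$ for which \eqref{eq:spread} and the bound of Step~3 hold at $\theta$, and the bound on $F^TD_vG$ holds at $\theta^v$ for each $v$. These conditions are sign invariant, and the three exceptional probabilities add up to at most $e^{-\ell}$.

\emph{Step 5: proof of (c).}
This step is deterministic. Put $Z_1=F'x^T$ and $Z_2=yG^T$. Clip column $v$ of $Z_1$ at $\alpha\|x_v\|/\sqrt n$, and row $u$ of $Z_2$ at $\alpha\|y_u\|/\sqrt n$. In the norm $(\sum w_{uv}Z_{uv}^2)^{1/2}$, both matrices are $O(1)$ by \eqref{eq:spread}, and clipping changes them by $O(1/\alpha)$. So clipping at these levels, or at higher ones, changes $\ip{W\circ Z_1}{Z_2}$ by $O(1/\alpha)$.

Suppose that $x$ or $y$ has at most $n/\alpha^6$ nonzero rows. Then the clipped inner product has modulus at most
\[
\frac{\alpha^2}n\sum_{u,v}(W_{uv}+2)\|y_u\|\|x_v\|\le\frac{\alpha^2}n\Big(\nS W+\frac{Cn}{\alpha^3}\Big)\le\frac C\alpha .
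\]
Suppose instead that all rows of $x$ and $y$ have norm at most $\alpha^3/\sqrt n$. Then we may clip at the common level $\alpha^4/n$, and the bound from Lemma~\ref{lem:moments}(iii), which holds on $\cE_0$, applies to both off-diagonal blocks. In general, at most $n/\alpha^6$ rows of $x$ or of $y$ exceed $\alpha^3/\sqrt n$. Splitting off these rows reduces (c) to the two cases.
\end{proof}

Below, \emph{applying Proposition~\ref{prop:sampling}} to a pair of fields means rescaling them and replacing the current good set by $\cE_1$.

\begin{crllr}\label{cor:product}
Let $[F],[G],[H]\le1$, and suppose that Proposition~\ref{prop:sampling} has been applied to all ordered pairs of these fields. Then $N=W\circ(FG^T)$ satisfies
\[
\nF{(N-N')H}\le2\delta\Delta,\qquad [NH]\le3\delta .
\]
Moreover, $[E_0H]\le2C_0$.
\end{crllr}

\begin{proof}
Insert \eqref{eq:product} into $\ip{N-N'}{yH^T}$, and use (b) for the first term and (c) for the second. The bound on $[NH]$ then follows from (a) and $NH-N'H'=(N-N')H+N'(H-H')$. The same identity and (d) give the last bound.
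\end{proof}

\section{The initial guess and an adapted norm}\label{sec:norm}

\subsection{Soft thresholding}

With $N_j=E-W\circ(Y_j-A)$, the recursion \eqref{eq:init} reads
\[
Y_{j+1}=\mathcal S_{\lambda_{j+1}}(A+N_j),\qquad X_1=\PM(A+N_J).
\]

\begin{prpstn}\label{prop:init}
There are an absolute constant $C_*$ and a good set of probability at least $1-(1+25nJ)e^{-\ell}$ on whose enlargement, for every $j\le J$,
\[
Y_j-A=\lambda_j(F_1G_1^T+F_2G_2^T),
\]
with fields that depend on $j$ and satisfy $[F_a],[G_a]\le C_*$.
\end{prpstn}

\begin{proof}
For $j=0$, take $F_1=\bU$, $G_1=-A\bU/\lambda_0$ and $F_2=G_2=0$. Assume the claim for some $j<J$, and scale the data so that $\lambda_{j+1}=1$. Write $N=N_j$ and $Y=A+N$. In this proof, the constants $C$ do not depend on $C_*$, and $\alpha$ is large compared with $C_*$.

Define the fields $H_t=(QN)^t\bU$. For $t=0,\dots,n-1$ in turn, apply Proposition~\ref{prop:sampling} to the $25$ pairs formed from $F_1,G_1,F_2,G_2,H_t$. Since $\alpha\zeta\le1/\alpha$ by \eqref{eq:standing}, the proposition and Corollary~\ref{cor:product} give, with $\delta_1=CC_*^2/\alpha$,
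\[
\nS N\le\delta_1,\qquad\nF{(N-N')H_t}\le\delta_1[H_t]\Delta,\qquad[NH_t]\le2\delta_1[H_t].
\]
Here $[H_t]$ is taken before the application at step $t$. It follows that $[H_t]\le C4^{-t}$.

Let $\Pi$ be the spectral projector of $Y$ for the eigenvalues of modulus at least $1/2$, and let $T=(\Pi Y)^\dagger$. Then $\nS T\le2$. Since $QA=0$, we have $Q\Pi=QN\Pi T$. Iterating $\Pi=P\Pi+QN\Pi T$ gives
\[
\Pi=\sum_{t=0}^{n-1}H_t\bU^T\Pi T^t+(QN)^n\Pi T^n .
\]
For the remainder, we use the crude bound $\nF{N-N'}\le CC_*^2n\Delta$, which follows from $1/p\le n$. Thus
\begin{equation}\label{eq:NPi}
\nF{(N-N')\Pi}\le\big(C\delta_1+CC_*^2n(2\delta_1)^n\big)\Delta\le\Delta .
\end{equation}
By symmetry, the same holds with $\Pi'$ in place of $\Pi$.

To avoid a dependence on $\sigma_1$, we now rotate $A'$ onto $A$. Complete $\bU$ and $\bU'$ to orthogonal matrices by the principal vectors of their orthogonal complements. The added blocks differ by at most $\nF{P-P'}$. So there is an orthogonal $O$ with $O\bU'=\bU$ and $\nF{O-I}\le C\Delta$. Put $Y''=OY'O^T$, $\Pi''=O\Pi'O^T$ and $D=Y-Y''=N-ON'O^T$. Every matrix $M$ satisfies
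\begin{equation}\label{eq:rotate}
\nF{OMO^T-M}\le C\nS M\Delta,
\end{equation}
and likewise for $O^TMO$. Together with \eqref{eq:NPi}, this gives $\nF{\Pi D}+\nF{D\Pi''}\le C\Delta$.

Let $\psi$ be $2$-Lipschitz and zero on $[-1/2,1/2]$. For eigenpairs $(y,z)$ of $Y$ and $(y'',z'')$ of $Y''$,
\[
z^T(\psi(Y)-\psi(Y''))z''=(\psi(y)-\psi(y''))\,z^Tz'',\qquad z^TDz''=(y-y'')\,z^Tz''.
\]
The first expression vanishes if $|y|,|y''|<1/2$. Summing squares over two eigenbases yields
\begin{equation}\label{eq:psi}
\nF{\psi(Y)-\psi(Y'')}\le2\big(\nF{\Pi D}+\nF{D\Pi''}\big)\le C\Delta .
\end{equation}
We use this for $\varphi(y)=y-c_1(y)$ and $\chi(y)=\min\{1,(2|y|-1)_+\}$. The new error $Z=\varphi(Y)-A$ satisfies $\nS Z\le1+\delta_1$ and $Z-OZ'O^T=\varphi(Y)-\varphi(Y'')$. So \eqref{eq:rotate} and \eqref{eq:psi} give $[Z]\le C$, and in the same way $[\chi(Y)]\le C$.

It remains to factor $Z$. We have $\nS{\chi(Y)Q}\le\nS{Q\Pi}\le2\delta_1\le1/2$. By the resolvent identity, the square field $M=(I-\chi(Y)Q)^\dagger\chi(Y)$ satisfies $[M]\le C$. Since $\chi\varphi=\varphi$, we have $(I-\chi(Y)Q)\varphi(Y)=\chi(Y)P\varphi(Y)$, that is, $\varphi(Y)=MP\varphi(Y)$. As $ZQ=\varphi(Y)Q$, we conclude that
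\[
Z=ZP+MPZQ=(Z\bU)\bU^T+(M\bU)(QZ\bU)^T .
\]
The four factors are bounded by an absolute constant, which we take as $C_*$.
\end{proof}

The proof also shows that $\nS{N_j}<\lambda_{j+1}$. So each step of \eqref{eq:init} needs at most $k$ singular triplets of a sparse plus low-rank matrix.

\subsection{Construction of the norm}

The CG iterates need not be Lipschitz in $\theta$, because of the resets and the adaptive coefficients. However, the estimates (a)--(c) are bilinear in $F$ and $G$. They therefore pass to convex combinations with arbitrary, data-dependent coefficients. We exploit this by building a norm from polynomially many fields.

\begin{prpstn}\label{prop:norm}
With probability at least $1-(J+1)n^{-10}$, there is a submultiplicative norm on $\R^{2n\times2n}$, with $\nA I=1$ and $\nA{M^T}=\nA M\ge\nS M$, such that the following holds.
\begin{enumerate}
\item[(i)] $\nA P\le C$, \ $\nA{A^\dagger}\le C/\sigma_k$, \ $\nA E\le C\alpha\zeta$ \ and \ $\nA{N_J}\le C\lambda_J/\alpha$.
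\item[(ii)] $\nA{W\circ(M_1PM_2)}\le(C/\alpha)\,\nA{M_1}\,\nA{M_2}$ for all $M_1,M_2$.
\item[(iii)] If $Z_a=M_aPD_a$ for $a=1,2$, then
\[
|\ip{W\circ Z_1}{Z_2}|+|\ip{W\circ Z_1}{Z_2^T}|\le(C/\alpha)\,\nA{M_1}\,\nA{M_2}\,\nF{D_1}\nF{D_2}.
\]
\end{enumerate}
\end{prpstn}

\begin{proof}
Take $\bU$, $\sigma_kA^\dagger\bU$ and the four fields of Proposition~\ref{prop:init} for $j=J$. Divide them by an absolute constant so that each has $[\,\cdot\,]\le1/2$, and call the results \emph{letters}. A \emph{word} is a field built from letters by the three operations
\begin{equation}\label{eq:ops}
\tfrac12FG^TH,\qquad\tfrac1{6\delta}\big(W\circ(FG^T)\big)H,\qquad\tfrac1{4C_0}E_0H .
\end{equation}
Its size is the number of letters and operations in its expression. Let $L=\lceil3\log_2n\rceil$, and call a word \emph{short} if its size is at most $L$. In prefix notation there are nine symbols, so there are at most $10^L\le10n^{10}$ short words.

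Apply Proposition~\ref{prop:sampling} to all pairs of short words, in order of increasing size. By induction and Corollary~\ref{cor:product}, a word of size $s$ has $[\,\cdot\,]\le2^{-s}$ if it is short or results from one operation on short words. The final good set has probability at least
\[
1-(1+25nJ+100n^{20})e^{-\ell}\ge1-(J+1)n^{-10}.
\]

Fix a point of this set. Call a matrix in $\R^{2n\times2k}$ \emph{small} if its Frobenius norm is at most $n^{-2}$. An \emph{atom} is a small matrix or the value of a short word. Let $\cB$ be the convex hull of the atoms and their negatives. It is a compact symmetric convex set with nonempty interior.

The estimates (a)--(c), with $F'=F$, hold for all pairs of atoms. Indeed, if one of the two is small, the left-hand sides are at most $p^{-1}n^{-2}\le\delta$. By bilinearity, they hold for all $F,G\in\cB$.

Next, the operations \eqref{eq:ops} map atoms to atoms. If all arguments are short words, the result is either a short word or has Frobenius norm at most $\sqrt{2k}\,2^{-L}\le n^{-2}$. If some argument is small, so is the result. This is clear for the first and third operations. For the second, it follows from (b), (c) or (a), according to whether $F$, $G$ or $H$ is small. By multilinearity, $\cB$ is closed under \eqref{eq:ops}.

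Let $\nA M$ be the least $a\ge0$ with $M\cB\cup M^T\cB\subset a\cB$. This norm is submultiplicative and invariant under transposition. Such a norm dominates the spectral radius, so $\nS M^2\le\nA{M^TM}\le\nA M^2$. The closure of $\cB$ means that, for $F,G\in\cB$,
\[
\nA{FG^T}\le2,\qquad\nA{W\circ(FG^T)}\le6\delta,\qquad\nA{E_0}\le4C_0 .
\]
This gives (i), by $A^\dagger=(A^\dagger\bU)\bU^T$ and \eqref{eq:standing}. For (ii), write $M_1PM_2=(M_1\bU)(M_2^T\bU)^T$ and note that $M\bU\in C\nA M\,\cB$. For (iii), write $Z_a=(M_a\bU)(D_a^T\bU)^T$ and use (b), (c) and the symmetry of $W$.
\end{proof}

\section{Convergence for the original cost function}\label{sec:conv}

We fix a norm as in Proposition~\ref{prop:norm}. The rest of the proof is deterministic.

\subsection{Metric projection and gradient near the solution}

\begin{lmm}\label{lem:proj}
Let $N$ be symmetric with $\nA N\le c\sigma_k$. Let $\Pi$ be the spectral projector of $Y=A+N$ for its $2k$ eigenvalues of largest modulus, and let $X=\Pi Y$. Then $X$ has rank $2k$, and
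\[
\nA{\Pi-P}\le C\nA N/\sigma_k,\qquad\nA{X-A}\le C\nA N,\qquad\nA{X^\dagger}\le C/\sigma_k .
\]
\end{lmm}

\begin{proof}
Scale so that $\sigma_k=1$, and extend the norm to complex matrices by adding the norms of the real and imaginary parts. On a circle $|z|=r$ of small absolute radius, the resolvent
\[
(z-A)^{-1}=z^{-1}Q-\sum_{j\ge0}z^j(A^\dagger)^{j+1}
\]
has norm $O(1)$. For small $c$, a Neumann series gives $\nA{(z-Y)^{-1}-(z-A)^{-1}}\le C\nA N$. By Weyl's inequality, exactly $2k$ eigenvalues of $Y$ lie outside the circle. So the integrals $\frac1{2\pi\mathrm i}\oint z^j(z-Y)^{-1}\,\mathrm dz$ for $j=0,1,-1$ equal $I-\Pi$, $Y-X$ and $-X^\dagger$. For $A$ in place of $Y$, they equal $Q$, $0$ and $-A^\dagger$. Subtracting proves the claims.
\end{proof}

Put $\omega=C_1\gamma/\alpha$, where $C_1$ is a large absolute constant. By \eqref{eq:standing} and Proposition~\ref{prop:norm}(i),
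\begin{equation}\label{eq:small}
\nA E+\nA{N_J}\le(C/C_1)\,\omega\sigma_k\le\omega\sigma_k .
\end{equation}
The constants below do not depend on $C_1$. We choose $\alpha$ after $C_1$, so that $\sqrt\omega\le c\rho$ with $c$ as small as needed. Define
\[
\cN=\{X\in\Mk:\nA{X-A}\le\omega\sigma_k\}.
\]
This set is compact, since the $k$th singular value is at least $(1-\omega)\sigma_k$ on it. The scaled residual and gradient are
\[
r(X)=p^{-1}\PO(X-B)=X-A+W\circ(X-A)-E,\qquad g(X)=\PT_Xr(X).
\]

\begin{lmm}\label{lem:local}
Let $X,X'\in\cN$, $Z=X-X'$ and $h\in T_X\Mk$. Let $\|\cdot\|$ be either $\nA\cdot$ or $\nF\cdot$. Then
\begin{enumerate}
\item[(i)] $\|g(X)-g(X')-Z\|\le C\omega\|Z\|$;
\item[(ii)] $\|R_X(h)-X-h\|\le C\omega\|h\|$, provided that $\nA h\le2\omega\sigma_k$;
\item[(iii)] $\|\PT_{X'}h-h\|\le C\omega\|h\|$ and $|\ip{W\circ h}{h}|\le C\omega\nF h^2$;
\item[(iv)] $f(X)-f(X')=\frac p2(1+O(\omega))\nF Z^2$, provided that $g(X')=0$.
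\end{enumerate}
\end{lmm}

\begin{proof}
Both norms satisfy $\|M_1DM_2\|\le\nA{M_1}\,\|D\|\,\nA{M_2}$. Let $\Pi,\Pi'$ be the range projectors of $X,X'$. By Lemma~\ref{lem:proj}, they are within $C\omega$ of $P$ in the norm $\nA\cdot$. This gives the first part of (iii). From $(I-\Pi)Z=-(I-\Pi)X'$, we get
\begin{equation}\label{eq:normal}
(I-\Pi)\Pi'=-(I-\Pi)ZX'^\dagger,\qquad(I-\Pi)Z(I-\Pi)=-(I-\Pi)ZX'^\dagger Z(I-\Pi).
\end{equation}
The same identities hold with $X$ and $X'$ exchanged. Since $\Pi'-\Pi=(I-\Pi)\Pi'-\Pi(I-\Pi')$, they imply
\begin{equation}\label{eq:twopoint}
\|\Pi-\Pi'\|\le C\|Z\|/\sigma_k,\qquad\|Z-\PT_XZ\|\le C\omega\|Z\| .
\end{equation}

We have $\Pi=MP\Pi$, where $M=(I+P-\Pi)^{-1}$ satisfies $\nA M\le2$, and likewise for $\Pi'$. Moreover,
\[
Z=\Pi Z+(I-\Pi)Z\Pi',\qquad h=\Pi h+(I-\Pi)h\Pi .
\]
So Proposition~\ref{prop:norm}(ii) and (iii) apply to each of these terms or its transpose. If each of $D_1,D_2$ is either $Z$ or a tangent vector at $X$, we obtain
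\begin{equation}\label{eq:rip}
\nA{W\circ D_1}\le C\omega\nA{D_1},\qquad|\ip{W\circ D_1}{D_2}|\le C\omega\nF{D_1}\nF{D_2}.
\end{equation}
This completes (iii) and gives $\|\PT_X(W\circ Z)\|\le C\omega\|Z\|$ in both norms. Taking $X'=A$ and using \eqref{eq:small}, we also get $\nA{r(X)}\le C\omega\sigma_k$ on $\cN$. Now (i) follows from \eqref{eq:twopoint} and
\[
g(X)-g(X')=\PT_XZ+\PT_X(W\circ Z)+(\PT_X-\PT_{X'})r(X').
\]

For (iv), expand $f(X)-f(X')=p\ip{r(X')}{Z}+\frac p2\ip{Z+W\circ Z}{Z}$. If $g(X')=0$, then $r(X')$ is normal at $X'$. The exchanged form of \eqref{eq:normal} then gives
\[
|\ip{r(X')}{Z}|\le\nS{r(X')}\nS{X^\dagger}\nF Z^2\le C\omega\nF Z^2,
\]
and \eqref{eq:rip} handles the second term.

For (ii), Lemma~\ref{lem:proj} applies to $Y=X+h$. Let $\Pi_+$ be the resulting projector, and let $D=Y-R_X(h)=(I-\Pi_+)Y$. Since $D\Pi_+=0$ and $Y(I-\Pi)=\Pi h(I-\Pi)$,
\[
D(I-\Pi+\Pi_+)=(I-\Pi_+)(\Pi-\Pi_+)\,h\,(I-\Pi).
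\]
As $\nA{\Pi-\Pi_+}\le C\omega$, we conclude that $\|D\|\le C\omega\|h\|$.
\end{proof}

\begin{prpstn}\label{prop:min}
The set $\cN$ contains exactly one critical point $X_*$ of $f$. It is a strict local minimizer on $\Mk$, and $\nA{X_*-A}\le C\alpha\zeta$. Both $\nA{X_*-A}$ and $\nA{X_1-A}$ are at most $\omega\sigma_k/3$.
\end{prpstn}

\begin{proof}
Iterate the map $X\mapsto R_X(-g(X))$ from $A$, where $\nA{g(A)}\le C\nA E$. As long as the points stay in $\cN$, Lemma~\ref{lem:local}(i) and (ii) show that each step has length at most $2\nA{g(X)}$ and at least halves $\nA{g(X)}$. The total length is thus at most $C\nA E$. By \eqref{eq:small}, this is at most $\omega\sigma_k/3$ for large $C_1$. By induction, the points stay in $\cN$ and converge to a zero $X_*$ of $g$. Uniqueness and minimality follow from Lemma~\ref{lem:local}(i) and (iv). The bound for $X_1=\PM(A+N_J)$ follows from Lemma~\ref{lem:proj} and \eqref{eq:small}.
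\end{proof}

\subsection{The conjugate gradient iteration}

\begin{proof}[Proof of Theorem~\ref{thm}]
In this proof, $|\cdot|$ is the Frobenius norm. Put
\[
g_i=\xi_i/p=g(X_i),\quad h_i=\eta_i/p,\quad s_i=pt_i,\quad b_i=h_i+g_i,\quad q_i=|b_i|/|h_i|,\quad Z_i=X_i-X_*.
\]
The momentum $b_i$ is either $0$ or $\beta_i\PT_{X_i}h_{i-1}$. Step~4 of Algorithm~\ref{alg} ensures that
\begin{equation}\label{eq:descent}
-\ip{g_i}{h_i}\ge0.1|g_i|^2,\qquad\text{and hence}\qquad|g_i|\le10|h_i|,\quad q_i\le11 .
\end{equation}
For $X_i\in\cN$, step~5 and Lemma~\ref{lem:local}(iii) give
\begin{equation}\label{eq:s}
s_i=\frac{-\ip{g_i}{h_i}}{\ip{h_i+W\circ h_i}{h_i}}=1-\frac{\ip{b_i}{h_i}}{|h_i|^2}+O(\omega).
\end{equation}
Let $a_i=\frac23\rho^{i-1}\omega\sigma_k$ and $s_0=1$. We prove by induction that
\begin{gather}
\nA{Z_i}\le a_i,\qquad\nA{b_i}\le\sqrt\omega\,a_i,\qquad|s_i-1|\le C_3\sqrt\omega,\label{eq:ind}\\
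|s_i-1|\le q_i^2|s_{i-1}-1|+C_2\sqrt\omega,\label{eq:rec}
\end{gather}
where $C_2$ is an absolute constant and $C_3=122(C_2+1)$. We take $\omega$ so small that $C_3\sqrt\omega\le1/2$. The other constants below do not depend on $C_2$ or $C_3$. The first bound in \eqref{eq:ind} implies $X_i\in\cN$, so the algorithm can only stop at $X_*$. For $i=1$, the claims follow from Proposition~\ref{prop:min}, \eqref{eq:s} and $b_1=0$. Assume that they hold up to index $i$.

\emph{The full step contracts the error.}
By Lemma~\ref{lem:local}(i), we have $\nA{g_i-Z_i}\le C\omega a_i$. So $\nA{h_i}\le2a_i$ and $\nA{s_ih_i}\le2\omega\sigma_k$. Let $X_+=R_{X_i}(s_ih_i)$. Since
\[
Z_i+s_ih_i=(Z_i-g_i)+b_i+(s_i-1)h_i,
\]
Lemma~\ref{lem:local}(ii) gives $\nA{X_+-X_*}\le CC_3\sqrt\omega\,a_i\le a_{i+1}$. In particular, $X_+\in\cN$.

\emph{The full step is accepted.}
By \eqref{eq:descent}, \eqref{eq:s} and $s_i\ge1/2$, we have $0.1|g_i|\le|h_i|\le3|g_i|$. Write $g_+=g(X_+)$. Lemma~\ref{lem:local}(i)--(iii), in the Frobenius norm, and \eqref{eq:s} give
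\begin{equation}\label{eq:gplus}
g_+=g_i+s_ih_i+O(\omega|g_i|),\qquad\ip{g_i+s_ih_i}{h_i}=O(\omega|g_i|^2).
\end{equation}
Thus $|g_i|^2-|g_+|^2=-s_i\ip{g_i}{h_i}+O(\omega|g_i|^2)$. By Lemma~\ref{lem:local}(i) and (iv), $f(X)-f(X_*)=\frac p2(1+O(\omega))|g(X)|^2$ on $\cN$. With \eqref{eq:descent}, we get
\[
f(X_i)-f(X_+)\ge-\tfrac p4s_i\ip{g_i}{h_i}=-\tfrac14t_i\ip{\xi_i}{\eta_i}.
\]
So $m=0$ and $X_{i+1}=X_+$. We may assume that $g_+\ne0$.

\emph{The momentum stays small.}
Let $u=\PT_{X_+}h_i$. Since $g_+$ is tangent at $X_+$, \eqref{eq:gplus} gives
\begin{equation}\label{eq:beta}
\ip{g_+-\PT_{X_+}g_i}{g_+}=s_i\ip{u}{g_+}+O(\omega|g_i||g_+|)=O(\omega|g_i|^2).
\end{equation}
Hence $\beta_{i+1}=O(\omega)$, and $\nA{b_{i+1}}\le C\omega a_i\le\sqrt\omega\,a_{i+1}$.

\emph{The step size stays close to one.}
Suppose first that $b_{i+1}=0$ or $|g_+|\ge\sqrt\omega\,|g_i|$. Since $|b_{i+1}|\le C\omega|g_i|$, we get $q_{i+1}\le C\sqrt\omega$. Then \eqref{eq:s} gives $|s_{i+1}-1|\le C_2\sqrt\omega$, which proves both remaining claims.

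Otherwise, $b:=b_{i+1}=\beta_{i+1}u\ne0$, and \eqref{eq:gplus} yields
\begin{equation}\label{eq:parallel}
g_i=-s_ih_i+O(\sqrt\omega\,|h_i|).
\end{equation}
By Lemma~\ref{lem:local}(iii), it follows that $|g_i|^2=(1+O(\sqrt\omega))s_i^2|u|^2$. The left-hand side of \eqref{eq:beta} now equals $\beta_{i+1}|g_i|^2$. Multiplying by $\beta_{i+1}/s_i$, and using $|b|,|g_+|\le11|h_{i+1}|$, we find
\[
\ip{b}{g_+}=s_i|b|^2+O(\sqrt\omega\,|h_{i+1}|^2).
\]
As $h_{i+1}=b-g_+$, this means that $\ip{b}{h_{i+1}}=(1-s_i)|b|^2+O(\sqrt\omega\,|h_{i+1}|^2)$. Inserting this into \eqref{eq:s} proves \eqref{eq:rec} for $i+1$, if $C_2$ is large enough.

Equation \eqref{eq:parallel} also gives $b_i=(1-s_i)h_i+O(\sqrt\omega\,|h_i|)$, so $q_i\le(C_3+C)\sqrt\omega$. For small $\omega$, \eqref{eq:rec} at index $i$ therefore improves the bound on $s_i$ to $|s_i-1|\le(C_2+1)\sqrt\omega$. Then \eqref{eq:rec} at index $i+1$ yields
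\[
|s_{i+1}-1|\le\big(121(C_2+1)+C_2\big)\sqrt\omega\le C_3\sqrt\omega .
\]

This closes the induction. Finally, $\nS{X_i-X_*}\le a_i\le\rho^i\sigma_k$, and Proposition~\ref{prop:min} gives $\nS{X_*-A}\le C\alpha\zeta\le C\gamma\rho^{-2}\zeta$.
\end{proof}

The proof allows additional resets at any iteration. So Theorem~\ref{thm} also holds for Riemannian steepest descent with the same line search.

\subsection{Gaussian test matrices}

We return to $n\times n$ matrices and to the test problems of \cite[Section~5]{V}. The parameter $\varepsilon$ below is the noise level relative to a typical entry of $A$.

\begin{crllr}\label{cor}
Let $A=A_LA_R^T$, where $A_L,A_R\in\R^{n\times k}$ have independent standard Gaussian entries, and let $\nu=\varepsilon\sqrt k$ with $0\le\varepsilon\le1$. Let $\Omega$ be uniform among the sets of a given cardinality $pn^2$, and assume that $\mathrm{OS}\ge C(1+k^{-1}\log n)$. With probability at least $1-n^{-7}$, Algorithm~\ref{alg}, started from $X_1=\PM(p^{-1}\PO B)$, never backtracks, converges to a strict local minimizer of $f$, and satisfies
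\[
\frac{\nF{X_i-A}}{\nF A}\le2^{1-i}+\frac{C\varepsilon}{\sqrt{\mathrm{OS}}}\qquad\text{for all }i.
\]
\end{crllr}

\begin{proof}
By orthogonal invariance, $A$ follows the random orthogonal model conditionally on its singular values. Since $n\ge d\ge k\,\mathrm{OS}$, the ratio $k/n$ is small and $n$ is large. So $n/2\le\sigma_k\le\sigma_1\le2n$, except with probability $4e^{-cn}$. Moreover, $\nu\sqrt{n/p}\le\varepsilon n/\sqrt{\mathrm{OS}}$. For independent sampling, Theorem~\ref{thm} therefore applies with $J=0$, $\lambda_0=\sigma_1$, $\gamma=4$ and $\rho=1/2$. The error bound follows from $\nF{X_i-A}\le\sqrt{2k}\,\nS{X_i-A}$ and $\nF A\ge\sqrt k\,\sigma_k$. Finally, the integer $pn^2$ is a most likely value of $|\Omega|$ under independent sampling. Conditioning on it multiplies the failure probability by at most $n^2+1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For matrices with random singular vectors, LRGeomCG needs no regularization. From a sample of optimal order, and with noise as large as the entries, it converges to a local minimizer of the least-squares cost at a linear rate independent of $n$ and $k$. The initial guess is only computed to an accuracy of a constant fraction of $\sigma_k$ in the spectral norm. From there on, the CG iteration itself keeps the iterates in a region where sampling is nearly isometric.

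Unlike \cite[Proposition~4.2]{V}, the result does not cover arbitrary data or arbitrary initial guesses. Our constants are large, so the theorem does not reach the value $\mathrm{OS}=3$ used in the experiments of \cite{V}, which also start from random matrices. We have treated square matrices only, and our rate does not show the advantage of CG over steepest descent.

\appendix
\section{Proof of Lemma~\ref{lem:moments}}\label{app}

No dilation is used here, and a bound on a random variable means a bound on its $L^{2\ell}$ norm. Let $R$ be a matrix of independent random signs. By symmetrization, replacing $W$ by $(2/p)\PO R$ inside a seminorm can only increase this norm.

\paragraph{Part (i).}
Let $d_{\max}$ be the largest number of observed entries in a row or column. For fixed $\Omega$, the bound of Bandeira and van Handel \cite[Theorem~1.1]{BvH} gives $\Ex\nS{\PO\Xi}\le C(\sqrt{d_{\max}}+\sqrt{\log n})$. Passing to the $L^{2\ell}$ norm adds at most $C\sqrt\ell$, by Gaussian concentration. Since $\log n\le\ell\le d$, the binomial moments satisfy $\Ex\,d_{\max}^\ell\le2n(Cd)^\ell$, and so $\nS{\PO\Xi}\le C\sqrt d$. Jensen's inequality, applied to the moduli of the entries of $\Xi$, gives
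\begin{equation}\label{eq:signs}
\nS{\PO R}\le C\sqrt d .
\end{equation}
Symmetrization then gives $\nS W\le C\sqrt d/p=Cn/\sqrt d$.

\paragraph{Part (ii).}
By Jensen's inequality, we may add independent columns until $\Gamma_1$ and $\Gamma_2$ have $\ell$ columns. Put $Z=n\Gamma_1\Gamma_2^T/\sqrt\ell$. We first compare the even moments of $Z$ with those of $\Xi$.

Let $m_e$ be positive integers with sum $\ell$, indexed by distinct positions $e$. Maximizing $x^{2m}\exp(-\sqrt m\,|x|/2)$ shows that
\[
x^{2m}\le(3m)^m\big(\exp(\sqrt m\,x/2)+\exp(-\sqrt m\,x/2)\big).
\]
For a choice of signs, let $M$ have entries $\pm\sqrt{m_e}/2$ at the positions $e$ and zeros elsewhere. Then $\nF M^2=\ell/4$, and Gaussian integration gives
\[
\Ex\exp\ip{M}{Z}=\det(I-M^TM/\ell)^{-\ell/2}\le(4/3)^{\ell/2}.
\]
There are at most $2^\ell$ choices of signs, and $\Ex\,\Xi_e^{2m}\ge m!\ge(m/3)^m$. Hence
\begin{equation}\label{eq:mixed}
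\Ex\prod_eZ_e^{2m_e}\le C^\ell\prod_em_e^{m_e}\le C^\ell\,\Ex\prod_e\Xi_e^{2m_e}.
\end{equation}
Now let $N=\PO(R\circ Z)$, and expand $\operatorname{tr}(NN^T)^\ell$ as a sum over closed walks. Averaging over $R$ leaves only the walks that use each position an even number of times. Applying \eqref{eq:mixed} to each of them gives
\[
\Ex\nS N^{2\ell}\le C^\ell\,\Ex\operatorname{tr}\big((\PO\Xi)(\PO\Xi)^T\big)^\ell\le C^\ell n\,\Ex\nS{\PO\Xi}^{2\ell}\le(Cd)^\ell .
\]
By symmetrization, $\nS{W\circ(\Gamma_1\Gamma_2^T)}\le C\sqrt{\ell d}/(np)=C\sqrt{\ell/d}\le C/\alpha$.

\paragraph{Part (iii).}
We use the contraction principle \cite[Theorem~4.12]{LT}. If $\psi$ is $1$-Lipschitz and $\psi(0)=0$, it bounds the $L^{2\ell}$ norm of $\sup_t|\sum_eR_e\psi(t_e)|$ by twice that of $\sup_t|\sum_eR_et_e|$, for any bounded set of vectors $t$.

Symmetrize and condition on $\Omega$. Write the product of two clipped entries as $ab=\frac14((a+b)^2-(a-b)^2)$. Apply the principle to the square, which is $4\tau$-Lipschitz on $[-2\tau,2\tau]$. Then separate $a$ and $b$ by the triangle inequality, and apply it again to $c_\tau$. The supremum in (iii) is thus bounded by
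\[
\frac{C\tau}p\sup_{Z_1}|\ip{\PO R}{Z_1}|\le\frac{C\tau}p\sqrt{2k}\,\nS{\PO R}.
\]
By \eqref{eq:signs} and \eqref{eq:standing}, this is at most $C\alpha^4\sqrt{k/d}\le C/\alpha$. \qed

\end{document}
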